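# Limits of weighting in goodness-of-fit testing: intermediate efficiency, sparse mixtures and a four-thirds law

Claude

*Autonomous unpublished manuscript*

*Abstract*: Ćmiel, Inglot and Ledwina showed that truncation restores the intermediate efficiency of the supremum Anderson–Darling statistic. We ask how much a different weight could gain. We consider all weighted $L_p$ norms of the empirical process, $1\le p\le\infty$, where the weight and $p$ may depend on the sample size $n$, but not on the data or the significance level. Against alternatives with monotone density and at most polynomial tails, each such statistic is matched by a truncated Eicker–Jaeschke statistic, up to a power of $\log n$ in the size of the departure. We find the best detection boundary for sparse normal mixtures that is compatible with positive intermediate efficiency along light-tailed alternatives converging at a given polynomial rate. Finally, we show that to match the Berk–Jones test based on $N$ observations, for all continuous alternatives and all levels in $[e^{-n},0.05]$, a weighted statistic needs $n$ of order at least $N^{4/3}(\log N)^{-1/3}$. An explicit weight attains this order.

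## 1. Introduction

Weighting the empirical process is the classical way of making a goodness-of-fit test sensitive to the tails; see Anderson and Darling (1952), Eicker (1979) and Jaeschke (1979). It also underlies the higher criticism of Donoho and Jin (2004). In testing uniformity, the basic examples are

$$
\mathcal K_n=\sup_{0<t<1}|\hat F_n(t)-t|,\qquad 
\mathcal S_n=\sup_{0<t<1}\frac{|\hat F_n(t)-t|}{\sqrt{t(1-t)}},\qquad
\mathcal E_n(\kappa)=\sup_{\kappa\le t\le1-\kappa}\frac{|\hat F_n(t)-t|}{\sqrt{t(1-t)}}. \tag{1.1}
$$

Here $\hat F_n$ is the empirical distribution function, and the usual factor $\sqrt n$ is dropped.

Ćmiel, Inglot and Ledwina (2020), henceforth CIL, compared these statistics under alternatives $t+\theta_nA(t)$. For light-tailed $A$ and suitable rates $\theta_n$, they proved that the intermediate efficiency with respect to $\mathcal K_n$ is 0 for $\mathcal S_n$ and at least 1 for $\mathcal E_n(\kappa_n)$. The latter result requires $\theta_n=o(\sqrt{\kappa_n})$, whereas their simulations under heavy tails favor a very small $\kappa_n$. Abrupt truncation is a crude device, so one may hope that a better weight, or an integral norm, would remove this conflict. We show that none does, and we measure the loss.

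Earlier results in this direction concern fixed weights or particular statistics. Borovkov and Sycheva (1968) established an optimality property of the weight in (1.1) on a fixed inner interval. Berk and Jones (1979) proved that their statistic dominates weighted Kolmogorov statistics in the Bahadur sense. Groeneboom and Shorack (1981) showed that logarithmic growth of a fixed weight is critical for non-degenerate large deviations; see also Mason (1985) and Jager and Wellner (2004). Lockhart (1991) proved that $\mathcal S_n$ is inefficient under contiguous alternatives, and Inglot (2019) proved that $\mathcal K_n$ is inefficient under heavy tails. For the higher criticism, Li and Siegmund (2015) observed that discarding extreme order statistics helps at small levels and hurts against very rare mixtures. Qiu (2025) computed the detection boundary of its restricted-range version.

Our bounds hold for all weighted $L_p$ norms, with arbitrary dependence on $n$. The weight may not depend on the data or on the level. There are three conclusions.

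First, the family studied by CIL is nearly complete. Each weighted statistic has an effective truncation point $\kappa_n$. For alternatives with monotone density and at most polynomial tails, and levels not below $e^{-n}$, it improves on $\mathcal E_n(\kappa_n)$ by at most a factor $\log^7n$ in the size of a detectable departure.

Second, positive intermediate efficiency along a single light-tailed path with $\theta_n=n^{-q}$, $0<q<1/2$, confines a weighted statistic to an explicit proper part of the detectable region for sparse normal mixtures. The bound is attained by $\mathcal E_n$. Hence the inefficiency which CIL found for $\mathcal S_n$ is shared by every weighted statistic that reaches the optimal detection boundary.

Third, over all continuous alternatives and all levels in $[e^{-n},0.05]$, a weighted statistic based on $n$ observations can be guaranteed to match the Berk–Jones test based on at most a constant times $n^{3/4}(\log n)^{1/4}$ observations. This order is attained by

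$$
\mathcal W_n(\kappa)=\sup_{0<t<1}w_\kappa(t)|\hat F_n(t)-t|,\qquad w_\kappa(t)=\frac1{\sqrt\kappa}\log\Bigl(1+\sqrt{\frac{\kappa}{t(1-t)}}\Bigr), \tag{1.2}
$$

with $\kappa=\sqrt{\log n/n}$. The weight $w_\kappa$ follows the Anderson–Darling weight in the center and a multiple of the Groeneboom–Shorack weight in the far tails.

Section 2 fixes the setting. Sections 3 and 4 give the first two results. Sections 5 and 6 give the two halves of the third, and Section 7 comments on their scope. The proofs are deferred to the Appendix.

## 2. Testing problem and the class of weighted statistics

The observations $X_1,\dots,X_n$ are independent, with a continuous distribution function $F$ on $(0,1)$. We test $F=I$, where $I(t)=t$, and write $P_F$ and $P_0$ for probabilities under $F$ and $I$. Throughout,

$$
v(t)=\sqrt{t(1-t)},\qquad d(t)=\min\{t,1-t\},\qquad \ell=\log n .
$$

A *weighted statistic* is $\mathcal T_n=\|\hat F_n-I\|$, where

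$$
\|f\|=\sup_{0<t<1}w(t)|f(t)|\qquad\text{or}\qquad \|f\|=\Bigl(\int|f|^p\,d\nu\Bigr)^{1/p},\quad 1\le p<\infty. \tag{2.1}
$$

The function $w\ge0$, the measure $\nu$ on $(0,1)$ and the exponent $p$ may change with $n$ in any way. We only require $\|v^2\|<\infty$, which makes $\mathcal T_n$ finite. The critical value and the power at level $\alpha$ are

$$
c_\alpha(\mathcal T_n)=\inf\{x:P_0(\mathcal T_n>x)\le\alpha\},\qquad \pi(\mathcal T_n,F,\alpha)=P_F\bigl(\mathcal T_n>c_\alpha(\mathcal T_n)\bigr).
$$

The Berk–Jones statistic, which is not of the form (2.1), is

$$
\mathcal B_n=\sup_{0<t<1}K(\hat F_n(t),t),\qquad K(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}.
$$

A sequence of alternatives $F_n$ has *at most polynomial tails* if, for some $\gamma\ge2$,

$$
n\{F_n(n^{-\gamma})+1-F_n(1-n^{-\gamma})\}\to0. \tag{2.2}
$$

This covers $I+\theta_nA$ whenever $\theta_n\le1$ and $|A|\le Cd^{\delta}$ for some $\delta>0$. In particular, it covers the heavy-tailed Lehmann alternatives of CIL.

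## 3. Reduction of a weighted statistic to one truncation parameter

For $\kappa\in(0,1/2]$, an alternative $F$ and a level $\alpha$, put $L=\max\{1,\log(1/\alpha)\}$ and

$$
\Delta=\sup_{0<t<1}\frac{|F(t)-t|}{v(t)+\sqrt\kappa},\qquad s=\sqrt{\frac Ln}+\frac{L}{n\sqrt\kappa},\qquad R_n(F,\alpha,\kappa)=\frac\Delta s. \tag{3.1}
$$

Decreasing $\kappa$ increases both the signal $\Delta$ and the threshold $s$. The first theorem says that every weight is subject to this same exchange.

**Theorem 1.** *Fix $\gamma\ge2$. For every sequence of weighted statistics $\mathcal T_n$ there are $\kappa_n\in[1/n,1/2]$, depending only on $\mathcal T_n$ and $\gamma$, with the following property. Let $F_n$ satisfy (2.2), let $\alpha_n\in[e^{-n},1)$, and suppose that for each $n$ at least one of the following holds:*

*(a) $\log(1/\alpha_n)\ge\ell^4$; (b) $n\kappa_n\ge\ell^5$; (c) $F_n$ has a monotone density.*

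*If $R_n(F_n,\alpha_n,\kappa_n)\le\ell^{-5}$, then $\pi(\mathcal T_n,F_n,\alpha_n)\le\alpha_n+o(1)$.*

**Proposition 1.** *Let $\kappa_n\in(0,1/2]$ and $R_n(F_n,\alpha_n,\kappa_n)\ge\ell^2$. Then $\pi(\mathcal W_n(\kappa_n),F_n,\alpha_n)\to1$. If the $F_n$ have monotone densities, the same holds for $\mathcal E_n(\kappa_n)$.*

Multiplying $F-I$ by a positive constant multiplies $R_n$ by that constant. Thus we obtain the following.

**Corollary 1.** *Let $\kappa_n$ be given by Theorem 1. Suppose that the $F_n$ have monotone densities and satisfy (2.2), that $\alpha_n\ge e^{-n}$, and that $\liminf\{\pi(\mathcal T_n,F_n,\alpha_n)-\alpha_n\}>0$. If $I+\ell^7(F_n-I)$ are distribution functions, then the power of $\mathcal E_n(\kappa_n)$ against them, at level $\alpha_n$, tends to 1.*

The same $\kappa_n$ serves for all these alternatives and levels.

## 4. Intermediate efficiency and detection of sparse mixtures

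Let $q\in(0,1/2)$. We say that $\mathcal T_n$ is *efficient at rate $n^{-q}$* if there are a function $A\not\equiv0$ with $\sup|A|/v<\infty$ and levels $\alpha_n$ such that $I+n^{-q}A$ are distribution functions for large $n$ and

$$
\liminf_{n\to\infty}\frac{\log(1/\alpha_n)}{n^{1-2q}}>0,\qquad \liminf_{n\to\infty}\pi(\mathcal T_n,I+n^{-q}A,\alpha_n)>0. \tag{4.1}
$$

**Remark 1.** Positive intermediate efficiency with respect to $\mathcal K_n$ along $I+n^{-q}A$ implies (4.1). Indeed, Definition 1 of Inglot et al. (2019) uses levels $\alpha_n$ at which the power of $\mathcal T_n$ stays away from 0 and 1. The efficiency is the limit of $m_n/n$, where $m_n$ is the sample size from which on the Kolmogorov–Smirnov test is at least as powerful. Suppose $\log(1/\alpha_n)=o(n^{1-2q})$ along a subsequence. By the Dvoretzky–Kiefer–Wolfowitz inequality, the power of $\mathcal K_m$ then tends to 1 uniformly in $m\ge\epsilon n$, for every $\epsilon>0$. So the efficiency can only be 0.

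Now let $F_n^{\beta,r}$ be the distribution function of $1-\Phi(Y)$, where $\Phi$ is the standard normal distribution function and

$$
Y\sim(1-n^{-\beta})N(0,1)+n^{-\beta}N(\sqrt{2r\log n},1),\qquad \beta\in(1/2,1),\ r>0. \tag{4.2}
$$

For $0<q\le1/2$ define

$$
\beta_q(r)=\begin{cases}\frac12+r,& r\le q/2,\\[2pt] \frac12+q-(\sqrt{2q}-\sqrt r)_+^2,& r>q/2.\end{cases} \tag{4.3}
$$

The curve $\beta=\beta_{1/2}(r)$ is the optimal detection boundary of Ingster (1997) and Donoho and Jin (2004).

**Theorem 2.** *Let $q\in(0,1/2)$.*

*(i) If a sequence of weighted statistics $\mathcal T_n$ is efficient at rate $n^{-q}$ and $\beta>\beta_q(r)$, then $\pi(\mathcal T_n,F_n^{\beta,r},\alpha_n)\le\alpha_n+o(1)$ for every sequence of levels.*

*(ii) The statistic $\mathcal E_n(n^{-2q}\log n)$ is efficient at rate $n^{-q}$. If $\beta<\beta_q(r)$, its power against $F_n^{\beta,r}$ at level $1/n$ tends to 1.*

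Part (ii) is included to show sharpness. It combines Theorem 4 of CIL with a boundary calculation of the kind found in Appendix A of Qiu (2025). The new statement is (i), which covers every weight and every $p$.

Since $\beta_q(r)<\beta_{1/2}(r)$ for $r>q/2$, we have the following.

**Corollary 2.** *Suppose that, for some $r\ge1/4$ and all $\beta<\beta_{1/2}(r)$, a sequence of weighted statistics detects (4.2) with both error probabilities tending to 0. Then it is not efficient at any rate $n^{-q}$, $0<q<1/2$. In particular, its intermediate efficiency with respect to $\mathcal K_n$ along $I+n^{-q}A$, where $\sup|A|/v<\infty$, is 0 whenever it exists.*

**Remark 2.** The obstruction comes from the form (2.1). The Berk–Jones test attains the optimal boundary; see Donoho and Jin (2004) and Jager and Wellner (2007). It also satisfies (4.1) for every $q$, by Pinsker's inequality $\mathcal B_n\ge2\mathcal K_n^2$ and the tail bound (A.4) below.

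## 5. A lower bound on the sample size needed by weighted statistics

Put

$$
M_n=n^{3/4}(\log n)^{1/4}.
$$

For $\ell^4\le\Lambda\le M_n$ let $N=n(\ell/\Lambda)^{1/3}$, so that $\Lambda\le M_n\le N\le n/\ell$. Given $C_1>0$, consider two problems, each consisting of an alternative and a level:

$$
F(t)=t+\sqrt{\Lambda/N}\;t(1-t),\qquad\alpha=e^{-C_1\Lambda}; \tag{5.1}
$$

$$
F(t)=\Bigl(1-\frac1N\Bigr)t+\frac1N\min\{n^2t,1\},\qquad\alpha=n^{-C_1}. \tag{5.2}
$$

The first alternative has a linear density. The second moves a small mass far into the tail.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are constants $C_1,C_2,n_0$ such that, for $n\ge n_0$ and $\ell^4\le\Lambda\le M_n$:*

*(i) every weighted statistic based on $n$ observations has power at most $\epsilon$ in at least one of the problems (5.1), (5.2);*

*(ii) the Berk–Jones test based on $\lceil C_2N\rceil$ observations has power at least $1-\epsilon$ in both.*

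Thus a weight which has to serve at both levels wastes a factor of order $(\Lambda/\log n)^{1/3}$ in sample size. For $\Lambda=n^a$, $0<a<3/4$, both alternatives converge to the null distribution, and both levels lie in the intermediate range. For $\Lambda=M_n$ we have $N=M_n$. The next section shows that the bound is then exact in order.

## 6. A weight which attains the lower bound

Call a test *monotone* if its test function is $\max\{\phi^+,\phi^-\}$, where $\phi^\pm$ take values in $[0,1]$, $\phi^+$ is non-increasing in each observation, and $\phi^-$ is non-decreasing in each observation.

Any test which rejects when the empirical distribution function leaves a non-random band is monotone. This includes the Berk–Jones test and all weighted supremum tests. The Neyman–Pearson test against a monotone density is monotone as well.

**Theorem 4.** *Let $\kappa_n=\sqrt{\log n/n}$. There are absolute constants $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$, every continuous $F$ and every $\alpha\in[e^{-n},0.05]$. If some monotone test of level $\alpha$, based on at most $c_0M_n$ observations, has power at least $1/2$ against $F$, then*

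$$
\pi(\mathcal W_n(\kappa_n),F,\alpha)\ge1-\frac1{\log n}-4\sqrt{\kappa_n}. \tag{6.1}
$$

The competitor may be designed with full knowledge of $F$ and $\alpha$. No condition on the tails of $F$ is needed.

To combine Theorems 3 and 4, let $N(\mathcal T_n)$ be the supremum of all $N$ with the following property: for every continuous $F$ and every $\alpha\in[e^{-n},0.05]$, the test $\mathcal T_n$ has power at least $1/2$ whenever the Berk–Jones test has power at least $1/2$ at some sample size not exceeding $N$.

**Corollary 3.** *The supremum of $N(\mathcal T_n)$ over all weighted statistics is of exact order $n^{3/4}(\log n)^{1/4}$, and $\mathcal W_n(\sqrt{\log n/n})$ attains this order.*

Solving for $n$ gives the four-thirds law $n\asymp N^{4/3}(\log N)^{-1/3}$.

## 7. Discussion

The tension between the two truncation points used in the simulations of CIL, $n^{-1/2}/2$ and $n^{-9/10}$, reflects a limitation of all statistics of the form (2.1). It cannot be removed by redesigning the weight. Under the criterion of Corollary 3, an optimal transition point is within a logarithmic factor of their first choice, provided the weight is continued logarithmically beyond it.

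The lower bounds use one statistic at two widely separated levels. They therefore concern a statistic used for reporting $p$-values, or evaluated along several paths as in the intermediate approach. They do not assert a loss at a single conventional level, and they do not cover data-driven weights.

Condition (2.2) leaves tails heavier than polynomial, such as those produced by Pareto contamination of a normal null, outside Theorem 1. The logarithmic factors in Section 3 have not been optimized. Sharpness of Theorem 3 has been proved only at $\Lambda=M_n$.

## Appendix: Proofs

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants which may change from line to line and depend at most on $\gamma$, unless stated otherwise. They never depend on the norm (2.1).

### A.1. Auxiliary results

Let $J=[n^{-\gamma},1-n^{-\gamma}]$ and $\mathcal T_n^J=\|(\hat F_n-I)\mathbf 1_J\|$.

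**Lemma A.1.** *For all $F$ and $\alpha\in(0,1)$, $\ \pi(\mathcal T_n,F,\alpha)\le\pi(\mathcal T_n^J,F,\alpha)+nP_F(X_1\notin J)$.*

*Proof.* For $t\notin J$ we have $|\hat F_n(t)-t|\ge d(t)$, because $d(t)<1/(2n)$ and $n\hat F_n(t)$ is an integer. Equality holds if all observations lie in $J$. Hence $\mathcal T_n\ge\psi(\mathcal T_n^J)$, with equality on that event. Here $\psi(x)=(x^p+\|d\mathbf 1_{J^c}\|^p)^{1/p}$, or $\psi(x)=\max\{x,\|d\mathbf 1_{J^c}\|\}$ for a supremum norm.

The function $\psi$ is continuous and non-decreasing, and $P_0(\psi(\mathcal T_n^J)>c_\alpha(\mathcal T_n))\le\alpha<1$. So $\{x\ge0:\psi(x)>c_\alpha(\mathcal T_n)\}=(x_0,\infty)$ for some $x_0\ge c_\alpha(\mathcal T_n^J)$. The claim follows. □

From now on, when bounding the power of a general weighted statistic from above, we write $\|f\|$ for $\|f\mathbf 1_J\|$, $\mathcal T_n$ for $\mathcal T_n^J$, and $c_\alpha$ for its critical value. We may assume $\|1\|>0$, since otherwise this statistic never rejects.

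Let $m=\lceil\gamma\log_2n\rceil$ and $J_j=\{t\in J:2^{-j-1}<d(t)\le2^{-j}\}$ for $1\le j\le m$. For $u\in\mathbb R^m$, with Euclidean norm $|u|$, put $\chi_u=\sum_j|u_j|2^{-j/2}\mathbf 1_{J_j}$. Define

$$
\omega=\|1\|,\qquad V=\|v\|,\qquad\sigma=\max_{|u|\le1}\|\chi_u\|.
$$

On $J_j$ we have $v\le2^{-j/2}\le2v$. Also $v^2\le\chi_u$ for $u_j=2^{-j/2}$, and this vector has $|u|\le1$. Therefore

$$
\sigma\le\omega/\sqrt2,\qquad\|v^2\|\le\sigma\le2V,\qquad V\le\sqrt m\,\sigma. \tag{A.1}
$$

Represent $X_i=F^{-1}(U_i)$ with independent uniform $U_i$. Let $\hat U_n$ be their empirical distribution function and put $\mathcal T_n^0=\|\hat U_n-I\|$.

**Lemma A.2.** *We have $E(\mathcal T_n^0)^2\le C\sigma^2\ell/n$. Moreover, with probability at least $1-1/n$,*

$$
\mathcal T_n\le\mathcal T_n^0+C\|F-I\|+C\omega\ell/n. \tag{A.2}
$$

*Proof.* Let $Z_j=2^{j/2}\sup_{d(t)\le2^{-j}}|\hat U_n(t)-t|$. Doob's inequality for the martingale $(\hat U_n(t)-t)/(1-t)$, together with symmetry, gives $EZ_j^2\le16/n$. Since $|\hat U_n-I|\le\chi_Z$ on $J$, we have $\mathcal T_n^0\le\sigma|Z|$. This proves the first claim.

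Divide $(0,1)$ into $\lfloor n/\ell\rfloor$ equal cells. By Chernoff's bound, a given cell contains more than $e^2$ times its expected number of the $U_i$ with probability at most $n^{-7}$. If no cell does, then $\hat U_n(b)-\hat U_n(a)\le C(b-a+\ell/n)$ for all $a\le b$. Since $\hat F_n=\hat U_n\circ F$, this gives $|\hat F_n-\hat U_n|\le C(|F-I|+\ell/n)$, and (A.2) follows. □

The next lemma forces a few observations close to an endpoint. For particular weights this device appears in Groeneboom and Shorack (1981), Mason (1985) and Lemma 2 of CIL. We combine it with a ballot argument, which gives a pointwise bound valid for every norm.

**Lemma A.3.** *If $(4\gamma+4)\ell<L=\log(1/\alpha)\le n$, then*

$$
c_\alpha\ge c\Bigl(\sigma\sqrt{\frac Ln}+\frac{\omega L}{n\ell}\Bigr). \tag{A.3}
$$

*Proof.* Choose $u$ with $|u|\le1$ and $\|\chi_u\|=\sigma$, and put

$$
h=\sum_j|u_j|2^{j/2+2}\mathbf 1_{(2^{-j-2},\,2^{-j-1}]},\qquad a=h-2\Bigl(\int_0^1h\Bigr)\mathbf 1_{(1/2,1)}.
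$$

Then $\int h\le1$, $\int a=0$, $a\ge-2$ and $\int a^2\le6$. Moreover, $\int_0^ta\ge\chi_u(t)$ on $J^-=J\cap(0,1/2]$.

Let $\theta=\sqrt{L/(24n)}<1/4$ and $k=1+\lceil L/(4\gamma\ell)\rceil<n$. Let $Q$ be the distribution function with density $1+\theta a$. On $J^-$ we have $I+\theta\chi_u\le Q\le3/4$.

Let $Y_1\le\dots\le Y_{n-k}$ be the ordered values of $X_{k+1},\dots,X_n$, and let $D$ be the event that $Q(Y_i)\le i/(n-k+1)$ for all $i$. Under $Q$, the $n-k+1$ spacings of the points $Q(Y_i)$ are exchangeable. After subtracting $1/(n-k+1)$ from each they sum to zero, so some cyclic shift has all partial sums non-positive. Thus $P_Q(D)\ge1/n$. By the Cauchy–Schwarz inequality,

$$
P_0(D)\ge n^{-2}(1+6\theta^2)^{-n}\ge n^{-2}e^{-L/4}.
$$

Require in addition that $X_1,\dots,X_k<n^{-\gamma}$. The resulting event has null probability at least $\exp\{-L/2-(2\gamma+2)\ell\}>\alpha$. On it, $n\hat F_n\ge k-1+(n-k+1)Q$ throughout $J$, and hence

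$$
\hat F_n-I\ge f:=\theta\chi_u+\frac{k-1}{4n}\qquad\text{on }J^-.
$$

It follows that $c_\alpha\ge\|f\mathbf 1_{J^-}\|$. Reflection about $1/2$ gives the same bound for the other half of $J$. Therefore $2c_\alpha\ge\|f\|\ge\max\{\theta\sigma,(k-1)\omega/(4n)\}$. □

**Lemma A.4.** *Let $B$ be a Brownian bridge and $\delta_n=o(1/\ell)$. Then $\sup_xP(x<\|B\|/V\le x+\delta_n)\to0$.*

*Proof.* Put $\Psi(x)=P(\|B\|\le xV)$. We first show that $\Psi(x)\le4x$ for $x\ge0$. Let $D=\{\|B\|\le xV\}$ and $\eta=P(D)$. A standard normal variable lies in $[-\eta/2,\eta/2]$ with probability at most $\eta/2$. So $E|B(t)|\mathbf 1_D\ge v(t)\eta^2/4$. Minkowski's inequality gives $V\eta^2/4\le E\|B\|\mathbf 1_D\le xV\eta$, as required.

Fix $\epsilon>0$. In the time scale $\log(t/(1-t))$, the process $B/v$ is a stationary Ornstein–Uhlenbeck process, and $J$ has length at most $2\gamma\ell$. The Gaussian correlation inequality of Royen (2014) states that symmetric convex events are positively correlated under a centered Gaussian law. Applying it over unit time intervals gives

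$$
\Psi(\epsilon)\ge P\bigl(\sup\nolimits_J|B|/v\le\epsilon\bigr)\ge e^{-C_\epsilon\ell}.
$$

Gaussian measures are log-concave (Borell, 1974), so $\log\Psi$ is concave on $(0,\infty)$. Thus, for $x\ge2\epsilon$,

$$
\Psi(x+\delta_n)-\Psi(x)\le\log\frac{\Psi(x+\delta_n)}{\Psi(x)}\le\delta_n\frac{\log\Psi(x)-\log\Psi(\epsilon)}{x-\epsilon}\le\frac{C_\epsilon\ell\delta_n}{\epsilon}\to0.
$$

For $x<2\epsilon$ the increment is at most $8\epsilon+4\delta_n$. Let $\epsilon\to0$. □

The last lemma concerns the unrestricted statistics $\mathcal B_n$ and $\mathcal W_n$. Its first part is the standard union bound for the Berk–Jones statistic.

**Lemma A.5.** *With $L'=\log(2n/\alpha)$,*

$$
c_\alpha(\mathcal B_n)\le\frac{L'}n,\qquad c_\alpha(\mathcal W_n(\kappa))\le\sqrt{\frac{2L'}n}+\frac{L'}{n\sqrt\kappa}. \tag{A.4}
$$

*Proof.* Given $x>0$ and $1\le i\le n$, let $t_i<i/n$ solve $K(i/n,t_i)=x$. If $\hat F_n(t)=i/n>t$ and $K(i/n,t)>x$, then $t<t_i$, so $\hat F_n(t_i)\ge i/n$. By Chernoff's bound this has null probability at most $e^{-nx}$. By symmetry, $P_0(\mathcal B_n>x)\le2ne^{-nx}$.

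For a Bernoulli($t$) variable $\xi$ and $a\ge0$, we have $\log Ee^{\pm a(\xi-t)}\le v^2(t)(e^a-1-a)$. Since $K$ is the corresponding rate function,

$$
a|u-t|\le K(u,t)+v^2(t)(e^a-1-a).
$$

Take $a=\log(1+\rho/v(t))$ with $0<\rho\le\sqrt\kappa$. The last term is then at most $\rho^2/2$, and $a/\rho\ge w_\kappa(t)$ by concavity of the logarithm. Hence $\mathcal W_n\le\mathcal B_n/\rho+\rho/2$. The choice $\rho=\min\{\sqrt\kappa,\sqrt{2\mathcal B_n}\}$ gives $\mathcal W_n\le\sqrt{2\mathcal B_n}+\mathcal B_n/\sqrt\kappa$. □

We record two more facts. First,

$$
\frac1{w_\kappa}=\int_0^1v^a(v+\sqrt\kappa)^{1-a}\,da. \tag{A.5}
$$

So $1/w_\kappa$ is a concave function of $t$, lying between $v$ and $v+\sqrt\kappa$. Second, if $x=|F(t)-t|>0$, then Chebyshev's inequality gives

$$
P_F\bigl(|\hat F_n(t)-t|<x/2\bigr)\le\frac{4(v^2(t)+x)}{nx^2}. \tag{A.6}
$$

### A.2. Proof of Theorem 1

By Lemma A.1 and (2.2), it suffices to treat the statistic restricted to $J$. Define

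$$
\kappa_n=\max\{\sigma^2/\omega^2,\,1/n\},\qquad S=\omega\sqrt{\kappa_n}\ge\sigma .
$$

By (A.1), $\kappa_n\le1/2$. In the notation (3.1) we have $\Delta\le s\ell^{-5}$ and $\|F_n-I\|\le\Delta(V+S)$. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case 1: $L\ge\ell^4$.* Lemma A.3 gives $c_{\alpha_n}\ge cSs/\ell$. This is immediate if $S=\sigma$. Otherwise $\kappa_n=1/n$ and $s\le2L/(n\sqrt{\kappa_n})$, so the second term of (A.3) suffices. On the other hand,

$$
\sigma\sqrt{\ell/n}\le Ss\,\ell^{-3/2},\qquad\|F_n-I\|\le CSs\,\ell^{-9/2},\qquad\omega\ell/n\le Ss\,\ell^{-3}.
$$

By Lemma A.2, $\mathcal T_n=o_P(Ss/\ell)$, and the power tends to 0.

*Case 2: $L<\ell^4$ and $n\kappa_n\ge\ell^5$.* Now $S=\sigma\le2V$ and $s\le2\ell^2/\sqrt n$. Therefore

$$
\sqrt n\,\|F_n-I\|\le6V\ell^{-3},\qquad\omega\ell/\sqrt n\le2V\ell^{-3/2}.
$$

By Komlós, Major and Tusnády (1975), on a suitable probability space there are Brownian bridges $B_n$ with $\sup_t|\sqrt n(\hat U_n(t)-t)-B_n(t)|=O_P(\ell/\sqrt n)$. Put $\delta_n=\ell^{-5/4}$. In view of (A.2), with probability tending to 1,

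$$
\sqrt n\,\mathcal T_n\le\|B_n\|+\delta_nV,\qquad\sqrt n\,\mathcal T_n^0\ge\|B_n\|-\delta_nV.
$$

Lemma A.4 now gives $P(\mathcal T_n>c_{\alpha_n})\le P(\mathcal T_n^0>c_{\alpha_n})+o(1)\le\alpha_n+o(1)$.

*Case 3: $L<\ell^4$ and $n\kappa_n<\ell^5$.* By assumption, $F_n$ has a monotone density $f_n$. We have $s\le2\ell^4/\sqrt n$ and $s\sqrt{\kappa_n}\le2\ell^{9/2}/n$, so

$$
|F_n-I|\le\frac{2v}{\ell\sqrt n}+\frac2{n\sqrt\ell}.
$$

The function $|F_n-I|$ is concave and vanishes at 0 and 1. In particular, $|f_n-1|\le|F_n-I|/d$ almost everywhere. It follows that

$$
\int_{d\ge1/n}(f_n-1)^2\le\frac C{n\ell},\qquad\int_{d<1/n}|f_n-1|\le4\sup_{d\le1/n}|F_n-I|\le\frac C{n\sqrt\ell}.
$$

Thus $n\int(\sqrt{f_n}-1)^2\to0$. The total variation distance between the null and alternative laws of the sample tends to 0, so every test of level $\alpha_n$ has power at most $\alpha_n+o(1)$. □

### A.3. Proof of Proposition 1

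By (A.4), $c_{\alpha_n}(\mathcal W_n)\le2\ell s$. Choose $t$ with

$$
x=|F_n(t)-t|\ge\Delta(v(t)+\sqrt{\kappa_n})/4.
$$

Since $\Delta\ge\ell^2s$, we have $x\ge\ell^2v(t)/(4\sqrt n)$ and $x\ge\ell^2/(4n)$. By (A.5) and (A.6), $\mathcal W_n\ge\Delta/8>6\ell s$ with probability tending to 1.

Suppose that $F_n$ has a monotone density. By concavity, $|F_n(t)-t|\le2|F_n(\kappa_n)-\kappa_n|$ for $t<\kappa_n$, and similarly near 1. Also $v(\kappa_n)\le\sqrt{\kappa_n}$. So the point $t$ above can be chosen in $[\kappa_n,1-\kappa_n]$, and $\mathcal E_n\ge\Delta/8$ with probability tending to 1. On this interval $1/v\le3w_{\kappa_n}$, whence $c_{\alpha_n}(\mathcal E_n)\le6\ell s$. □

### A.4. Proof of Theorem 2

Here constants may also depend on the sequences under consideration. Write $F_n^{\beta,r}-I=n^{-\beta}(G_n-I)$, where $G_n(t)=1-\Phi(\Phi^{-1}(1-t)-\sqrt{2r\ell})$. By Mills' ratio,

$$
G_n(n^{-u})=n^{-(\sqrt u-\sqrt r)_+^2+o(1)}, \tag{A.7}
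$$

uniformly for bounded $u$ with $n^{-u}\le1/2$.

The ratio $(G_n-I)/(v+n^{-q})$ is at most 1 for $t\ge1/2$, and at most $n^qG_n(n^{-2q})$ for $t\le n^{-2q}$. On $[0,2q]$, the function $u/2-(\sqrt u-\sqrt r)_+^2$ is maximal at $u=\min\{4r,2q\}$, where it equals $\beta_q(r)-1/2>0$. Consequently

$$
\sqrt n\,\sup_t\frac{|F_n^{\beta,r}(t)-t|}{v(t)+n^{-q}}=n^{\beta_q(r)-\beta+o(1)}. \tag{A.8}
$$

(i) Take $\gamma=(\sqrt r+2)^2$, and let $\kappa_n$ be given by Theorem 1. Condition (2.2) holds for $F_n^{\beta,r}$ by (A.7), and for $I+n^{-q}A$ because $|A|\le Cv$.

Raising a level does not decrease the power. So we may assume that the levels in (4.1) equal $\exp(-cn^{1-2q})$. Theorem 1(a), applied along subsequences, shows that $R_n>\ell^{-5}$ along the path in (4.1) for all large $n$. On this path $\Delta\le Cn^{-q}$ and $s\ge cn^{-2q}/\sqrt{\kappa_n}$. Hence

$$
\sqrt{\kappa_n}\ge c\,n^{-q}\ell^{-5}.
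$$

In particular, condition (b) of Theorem 1 holds. Since $s\ge n^{-1/2}$ at every level, (A.8) gives

$$
R_n(F_n^{\beta,r},\alpha_n,\kappa_n)\le n^{\beta_q(r)-\beta+o(1)}\le\ell^{-5}.
$$

Theorem 1 proves (i) for $\alpha_n\ge e^{-n}$. Smaller levels follow by monotonicity of the power in $\alpha$.

(ii) Theorem 4(ii) of CIL applies when $A/v$ vanishes at both endpoints, $\liminf n\kappa_n/\ell^2>0$, $\theta_n=o(\sqrt{\kappa_n})$ and $n\theta_n^2/\log\ell\to\infty$. It states that the intermediate efficiency of $\mathcal E_n(\kappa_n)$ with respect to $\mathcal K_n$ then equals $\sup(A/v)^2/(4\sup A^2)$, which is at least 1. The rate conditions hold for $\theta_n=n^{-q}$ and $\kappa_n=n^{-2q}\ell$. So Remark 1 gives (4.1), for instance with $A=v^2$.

At level $1/n$ we have $s=n^{-1/2+o(1)}$. Now (A.8) and Proposition 1 finish the proof, since $F_n^{\beta,r}$ has a decreasing density. □

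### A.5. Proof of Theorem 3

(i) Take $\gamma=3$. In both problems $nP_F(X_1\notin J)\to0$, uniformly in $\Lambda$. By Lemma A.1 it suffices to bound the power of the restricted statistic by $\epsilon/2$. By Lemma A.2, with probability at least $1-\epsilon/2$,

$$
\mathcal T_n\le C_\epsilon\bigl(\sigma\sqrt{\ell/n}+\|F-I\|+\omega\ell/n\bigr). \tag{A.9}
$$

Put $\theta=\sqrt{\Lambda/N}$, so that $\sqrt{\ell/n}\le\theta\le1$.

Suppose first that $\sigma\theta\le\omega\Lambda/(n\ell)$, and consider (5.1). By (A.1), $\|F-I\|\le\sigma\theta$. Since $\Lambda\ge\ell^4$, the right side of (A.9) is at most $3C_\epsilon\omega\Lambda/(n\ell)$. By Lemma A.3, the critical value is at least $cC_1\omega\Lambda/(n\ell)$.

Otherwise, the definition of $N$ gives

$$
\frac{\omega\ell}n\le\frac\omega N<\frac{\sigma\theta n\ell}{\Lambda N}=\sigma\sqrt{\frac\ell n}.
$$

In (5.2) we have $\|F-I\|\le\omega/N$. So the right side of (A.9) is at most $3C_\epsilon\sigma\sqrt{\ell/n}$. By Lemma A.3, the critical value is at least $c\sqrt{C_1}\,\sigma\sqrt{\ell/n}$.

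In both cases the critical value exceeds the bound (A.9) once $C_1=C_1(\epsilon)$ is large enough.

(ii) Let $N'=\lceil C_2N\rceil$ with $C_2\ge1$. Then $N'\le n$ for large $n$.

In (5.1), Chebyshev's inequality shows that $\hat F_{N'}(1/2)-1/2\ge\theta/8$ with probability at least $1-16/\Lambda$. Pinsker's inequality then gives $N'\mathcal B_{N'}\ge C_2\Lambda/32$. By (A.4), the critical value of $N'\mathcal B_{N'}$ is at most $(C_1+1)\Lambda$.

In (5.2), the number $k$ of observations in $(0,n^{-2}]$ is binomial with mean at least $C_2$. So $k\ge C_2/2$ with probability at least $1-4/C_2$. In that case

$$
N'\mathcal B_{N'}\ge k\log(kn^2/N')-k\ge C_2(\ell-1)/2,
$$

whereas the critical value is at most $(C_1+2)\ell$. A sufficiently large $C_2$ settles both problems. □

### A.6. Proof of Theorem 4

Write $\lambda=\sqrt{\kappa_n}=(\ell/n)^{1/4}$ and $M=M_n=n\lambda$, so that $\lambda^3=\ell/M$. Put

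$$
g=1/w_{\kappa_n},\qquad L=\log(1/\alpha),\qquad z=1+L/\ell,\qquad y=2\lambda^2(\sqrt z+\lambda z).
$$

Then $z\le L\le n$. Since $\log(2n/\alpha)\le2\ell z$, (A.4) gives $c_\alpha(\mathcal W_n)\le y$.

Suppose that $|F(t)-t|>2yg(t)+1/M$ for some $t$. By (A.6) and $g\ge v$, the test then accepts with probability at most $1/(ny^2)+4M/n\le1/\ell+4\lambda$. This is (6.1). It remains to prove that, if

$$
|F-I|\le2yg+1/M, \tag{A.10}
$$

then every monotone test of level $\alpha$ based on $N\le c_0M$ observations has power below $1/2$. We do this by majorizing $F$ by a distribution which is close to uniform once a small mass is removed.

*Step 1: estimates of $g$.* By (A.5), $g\le v+\lambda$. Differentiation gives $|g'|\le g^2/\{2v^2(v+\lambda)\}$. Thus

$$
|g'|\le C(d^{-1/2}+\lambda/d). \tag{A.11}
$$

If $d\le n^{-3/5}$, then $\log(1+\lambda/v)\ge\frac12\log(1/d)-\ell/4\ge\frac1{12}\log(1/d)$. Hence

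$$
g\le\frac{12\lambda}{\log(1/d)},\qquad|g'|\le\frac{C\lambda}{d\log^2(1/d)}\qquad\text{for }d\le n^{-3/5}. \tag{A.12}
$$

If $d>n^{-3/5}$, then $\lambda\le n^{1/10}\sqrt d$. So on the whole of $(0,1)$,

$$
g\le C\Bigl(n^{1/10}\sqrt d+\frac\lambda\ell\Bigr),\qquad|g'|\le C\Bigl(\frac{n^{1/10}}{\sqrt d}+\frac\lambda{d\ell^2}\Bigr). \tag{A.13}
$$

*Step 2: a majorant of $F$.* Let $H=\min\{1,I+2yg+1/M\}$. This function is concave and maximal at 1. It is therefore a distribution function on $[0,1]$, with an atom at 0, and $H\ge F$ by (A.10).

Let $h=H'$, $\tau=M^{-z}$ and $b=H(\tau)$. Since $y\lambda\le4\ell z/M$, (A.12) gives

$$
\tau\le b\le\frac2M+\frac{24y\lambda}{z\log M}\le\frac CM. \tag{A.14}
$$

With $\varphi(x)=x\log x-x+1$, we claim that

$$
\int_\tau^1\varphi(h)\le CL/M. \tag{A.15}
$$

Let $t_1$ be the first point at which $H=1$, so that $1-t_1=2yg(t_1)+1/M$. On $(t_1,1)$ we have $\varphi(h)=1$. On $(0,t_1)$ we have $h=1+2yg'$, and $0\le h(t)\le1/t$ by concavity. Therefore

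$$
\varphi(h(t))\le\min\{4y^2g'(t)^2,\ 2y|g'(t)|\log(e/t)\},\qquad t<t_1. \tag{A.16}
$$

By (A.12) and (A.16), the integral over $(\tau,\min\{t_1,1/M\})$ is at most

$$
Cy\lambda\int_\tau^{1/M}\frac{dt}{t\log(1/t)}=Cy\lambda\log z\le\frac{C\ell}M(\sqrt z+\lambda z)\log z\le\frac{C\ell(z-1)}M=\frac{CL}M.
$$

Here we used $\sqrt z\log z\le z-1$, $\ z\log z\le(z-1)(1+\log z)$, and $\lambda(1+\log z)\le1$.

The rest of the integral in (A.15) equals $1-t_1+D$. Here $D$ is the integral over $\{1/M<t<t_1\}$, a set on which $d\ge1/M$.

Suppose that $z\le\lambda^{-2}$. Then $y\le4\lambda^2\sqrt z$, so $y\lambda\le4\ell\sqrt z/M$ and $y^2n^{1/5}\ell\le z/M$. By (A.13),

$$
1-t_1\le Cyn^{1/10}\sqrt{1-t_1}+Cy\lambda/\ell+1/M,
$$

which implies $1-t_1\le Cz/M$. The first bound in (A.16), with (A.13), gives

$$
D\le Cy^2\bigl(n^{1/5}\ell+\lambda^2M\ell^{-4}\bigr)\le Cz/M.
$$

Suppose now that $z>\lambda^{-2}$. Then $y\le4\lambda^3z\le8L/M$. Since $g\le1$, we have $1-t_1\le2y+1/M$. The second bound in (A.16), with (A.11), gives $D\le Cy(1+\lambda\ell^2)\le Cy$.

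As $z\le L$, (A.15) follows in both cases.

*Step 3: the power of a monotone test.* Let $Q$ have density $h/(1-b)$ on $(\tau,1)$. Note that $\int_\tau^1(h-1)=\tau-b\le0$. By (A.14) and (A.15), the Kullback–Leibler divergence of $Q$ from the uniform law satisfies

$$
\mathrm{KL}(Q)\le\frac1{1-b}\int_\tau^1\varphi(h)-\log(1-b)\le\frac{CL}M.
$$

Let $\max\{\phi^+,\phi^-\}$ be a monotone test of level $\alpha$ based on $N$ observations. Then $E_0\phi^+\le\alpha$, and the data processing inequality gives

$$
N\,\mathrm{KL}(Q)\ge K(E_Q\phi^+,E_0\phi^+)\ge L\,E_Q\phi^+-\log2.
$$

We have $H^{-1}(U_i)\le F^{-1}(U_i)$. Conditionally on all $U_i$ exceeding $b$, the variables $H^{-1}(U_i)$ form a sample from $Q$. Since $\phi^+$ is non-increasing,

$$
E_F\phi^+\le Nb+E_Q\phi^+\le\frac{\log2}{\log20}+\frac{CN}M.
$$

Condition (A.10) is invariant under reflection about $1/2$, so the same bound holds for $\phi^-$. The power of the test is therefore at most $0.47+2Cc_0$. This is below $1/2$ for a sufficiently small absolute constant $c_0$. □
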